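# Global Convergence of Secant Shadow-Price Learning in Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evans and McGough (2018) show that an agent who acts on one-period forecasts of shadow prices learns the optimal rule in a linear-quadratic problem. Their theorem is local and uses a projection facility built around the solution. It also requires a stationary, non-collinear optimal path and a known effect of the controls. We remove these restrictions by changing how the agent estimates: shadow-price beliefs receive a rank-two secant update, and controls receive small random trembles. We assume the standard linear-quadratic conditions, bounded i.i.d. shocks, and exogenous states that are stationary and not collinear. From every strictly concave initial belief, and without any projection, the decision rule converges almost surely to the optimal rule, even if the optimal path is explosive. Examples show that the original least-squares recursion is not globally convergent.

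JEL Classifications: C61; D83; D84

Key Words: Adaptive learning, Shadow prices, Global stability, Secant methods

## 1 Introduction

Dynamic economic models usually assume that agents solve infinite-horizon programs. One defense of this assumption is that much simpler behavior, repeated and corrected, leads to the same decisions. The defense is most convincing when the learner needs no advance knowledge of the solution.

Evans and McGough (2018), henceforth EM, propose such behavior under the name *shadow-price learning* (SP-learning). The agent forecasts the marginal value of tomorrow's state and solves a two-period problem. The solution yields a revised marginal value of today's state, which she uses to update her forecasting model. The main result of EM, their Theorem 4, establishes almost sure convergence to the optimal rule in linear-quadratic (LQ) problems.

That theorem has four restrictions. Beliefs must start near the solution. A projection facility must return them to a neighborhood of the solution whenever they leave it. The optimally controlled state must be stationary and free of multicollinearity. Finally, the agent must know how her controls move the state. EM argue that the facility cannot in general be dropped from their algorithm, and they leave explosive states untreated.

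Theorem 1 below removes all four restrictions. We retain the standard LQ conditions and bounded i.i.d. shocks, and we require stationarity and non-collinearity only of the part of the state that the agent cannot influence. She may start from any estimate of the transition law and any strictly concave perceived value function. Her estimates are never projected, truncated or reset. With probability one she learns the transition law and the optimal rule, and her realized path satisfies the transversality condition. If the optimal path is stationary, she also learns the entire shadow-price matrix.

Our agent forecasts, plans and revises prices by the equations of EM, and she still estimates the transition law by least squares. There are two changes. She fits shadow prices by a symmetric secant update in place of a regression, and she trembles by an amount that vanishes relative to the largest state she has seen. Thus we do not claim global convergence for the recursion of EM. Proposition 1 shows that this would be false, and it exhibits a separate failure behind each change.

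The proof rests on one measure of the error in a shadow price. Revising a price cannot increase this error, and the secant update changes a Lyapunov function by at most the gain times the difference between the revised and unrevised errors. Both inequalities hold however large the state or the mistake in beliefs. Along the agent's own path they telescope.

Section 2 reviews earlier work. Section 3 gives the environment, the learning rule and the main theorem. Section 4 applies the theorem to a Crusoe economy, and Section 5 concludes. Proofs are in Appendix A.

## 2 Background and Motivation

### 2.1 Learning and control

The local approach to adaptive learning goes back to Ljung (1977) and Marcet and Sargent (1989). A projection facility confines the estimates to a region in which an approximating differential equation is stable. Evans and Honkapohja (1998) show that, without the facility, local stability still gives convergence with high probability when gains are small. These methods use stable state dynamics, which we cannot assume either during learning or in the limit.

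Adaptive control offers global results for a more sophisticated decision maker. Guo (1996) combines weighted least squares, random regularization and diminishing excitation. Liu and Zhao (2026) extend this approach to average-cost LQ problems whose Riccati equation has a stabilizing solution. They allow weaker conditions on payoffs, noise and identification than we do. Their controller, however, solves the Riccati equation of its estimated model, which is the task that SP-learning is meant to avoid. Their optimal closed loop is also stable, whereas discounting can make an explosive path optimal.

In reinforcement learning, the counterpart of SP-learning is dual heuristic programming, whose shadow-price interpretation is noted by Werbos (1998). Szita and Lőrincz (2003) state convergence results for temporal-difference LQ control. They require, among other things, an initial cost matrix that dominates the optimal one. We know of no earlier global convergence theorem for real-time SP-learning.

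### 2.2 Sources of the method

Our update is a damped and softened form of the BFGS formula, and our Lyapunov function is the trace-minus-log-determinant function of Byrd and Nocedal (1989). Irwin and Haber (2023) and Berglund, Zhang and Johansson (2024) study related relaxations of the secant condition in static optimization. The stabilizing effect of sampling along one's own path is familiar from policy evaluation: see Schapire and Warmuth (1996) and Tsitsiklis and Van Roy (1997). Our use of primal and dual losses is in the spirit of turnpike theory (McKenzie, 1976).

Diminishing excitation and filtering by the characteristic polynomial are standard devices (Chen and Guo, 1991). The consistency condition of Lai and Wei (1982) can fail when explosive and stationary regressors coexist, so we give a separate argument. It uses a scale-free martingale bound of the kind studied by Chen, Qian, Rakhlin and Zhivotovskiy (2026), and we prove the version that we need.

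The new ingredients are the inequalities linking the secant update to the Bellman step (Lemmas 2–4) and the identification result for arbitrary plans (Lemma 1).

## 3 Learning to optimize globally

### 3.1 The linear-quadratic environment

The agent's problem is

$$
\max\; -E_0\sum_{t\ge0}\beta^t\,(x_t'Rx_t+u_t'Qu_t+2x_t'Wu_t)
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_{t+1},
\tag{1}
$$

where $0<\beta<1$, $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The shocks $w_t$ are i.i.d. with mean zero and compact support, and their covariance may be singular. The first state is the constant 1. Thus the first row of $A$ is $e_1'=(1,0,\dots,0)$, and the first rows of $B$ and $w_t$ vanish.

Put $\hat R=R-WQ^{-1}W'$, $\hat A=\beta^{1/2}(A-BQ^{-1}W')$ and $\hat B=\beta^{1/2}B$. A matrix is *stable* if its spectral radius is below one. We use the three standard assumptions of EM.

**LQ.1:** $Q$ is symmetric positive definite and $\hat R$ is symmetric positive semi-definite.

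**LQ.2:** $\hat A-\hat BF$ is stable for some $F$.

**LQ.3:** Every eigenvector of $\hat A$ in the kernel of $\hat R$ has an eigenvalue of modulus below one.

For symmetric $P\succeq0$ define

$$
F(P)=(Q+\beta B'PB)^{-1}(\beta B'PA+W'),\qquad
T(P)=R+\beta A'PA-(\beta A'PB+W)F(P).
$$

Then $0\preceq T(P)\preceq R+\beta A'PA$. We use the following classical facts (EM, Theorems 1, 2 and 8 and their proofs). Under LQ.1–LQ.3, $T$ has a unique fixed point $P^*\succeq0$, and $x'P^*x$ is the least discounted cost from $x\in\mathbb R^n$ in the absence of shocks. The rule $u=-F^*x$, with $F^*=F(P^*)$, is optimal with or without shocks, and $\beta^{1/2}(A-BF^*)$ is stable.

Optimal shadow prices are $H^*x$, where $H^*=-2P^*$. Let $\varrho$ be the spectral radius of $A-BF^*$ on the invariant subspace $\{x_1=0\}$. We have $\varrho<\beta^{-1/2}$, but $\varrho$ may equal or exceed one.

The directions that the agent can influence form the subspace

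$$
\mathcal C=\operatorname{range}(B,AB,\dots,A^{n-1}B).
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal C$ and let $\Pi^\perp=I-\Pi$. The *exogenous state* $z_t=\Pi^\perp x_t$ includes the constant. Under every policy it obeys $z_{t+1}=\Pi^\perp Az_t+\Pi^\perp w_{t+1}$.

**LQ.X:** The map $\Pi^\perp A$ is stable on $\mathcal C^\perp\cap\{x_1=0\}$, and $\lim_t Ez_tz_t'$ is non-singular on $\mathcal C^\perp$.

This holds automatically when the constant is the only exogenous state. The agent need not know $\mathcal C$.

EM impose instead **LQ.RTL**: $\varrho<1$, and the limiting second-moment matrix of the whole optimally controlled state is non-singular. This implies LQ.X. Indeed, $A-BF^*$ preserves $\mathcal C$ and induces the map $\Pi^\perp A$ on $\mathcal C^\perp$, and a positive definite form remains positive definite on a subspace.

### 3.2 Least-squares shadow-price learning

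At date $t$ the agent holds estimates $(A_t,B_t)$ and believes that shadow prices are $H_tx$. Her planned control $\hat u_t$ and revised price $\lambda_t$ solve

$$
\begin{aligned}
\hat E_t\lambda_{t+1}&=H_t(A_tx_t+B_t\hat u_t),\\
0&=-2W'x_t-2Q\hat u_t+\beta B_t'\hat E_t\lambda_{t+1},\\
\lambda_t&=-2Rx_t-2W\hat u_t+\beta A_t'\hat E_t\lambda_{t+1}.
\end{aligned}
\tag{2}
$$

Write $P_t=-H_t/2$. Then $\hat u_t=-F_tx_t$ and $\lambda_t=-2T_tx_t$, where $F_t$ and $T_t$ are $F(P_t)$ and $T(P_t)$ evaluated at the estimated transition law.

In EM, $B_t=B$, $u_t=\hat u_t$, and the estimates follow

$$
\begin{aligned}
\mathcal R_t&=\mathcal R_{t-1}+\gamma_t(x_tx_t'-\mathcal R_{t-1}),\\
H_t&=H_{t-1}+\gamma_t(\lambda_{t-1}-H_{t-1}x_{t-1})x_{t-1}'\mathcal R_{t-1}^{-1},\\
A_t&=A_{t-1}+\gamma_t(x_t-Bu_{t-1}-A_{t-1}x_{t-1})x_{t-1}'\mathcal R_{t-1}^{-1}.
\end{aligned}
\tag{3}
$$

Under LQ.1–LQ.3 and LQ.RTL, they prove that $(H_t,A_t,F_t)\to(H^*,A,F^*)$ almost surely, locally and with a projection facility. There are two obstacles to a global version.

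**Proposition 1** *Let $0<\gamma_t<1$ for $t\ge1$. Each of the following occurs under (2)–(3), for some problem satisfying LQ.1–LQ.3 and LQ.RTL and some initial conditions with $H_0$ symmetric negative definite.*

1. *The transition law is known and $A_t$ is held at $A$, yet the agent adopts a suboptimal explosive rule at date 1 and keeps it forever. Adding trembles to her control does not change this.*
2. *The matrix $A$ is estimated, and the agent chooses $u_t=0$ forever although $F^*\neq0$.*

In the first case the regression destroys the concavity of beliefs. In the second the agent never generates the data that would correct her. The examples use special initial conditions, but they rule out a theorem that covers all of them.

### 3.3 Secant shadow-price learning

Fix $\vartheta\in(1/2,1)$ and set

$$
\gamma_t=(t+1)^{-\vartheta},\qquad \eta_t=\frac1{\log(t+3)},\qquad \sigma_t=e^{-\sqrt{\log(t+3)}}.
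$$

None of these sequences depends on the problem. After solving (2), the agent does three things.

First, she acts with a tremble:

$$
\mu_t=\max_{s\le t}|(x_s,\hat u_s)|,\qquad u_t=\hat u_t+\sigma_t\mu_t\xi_t .
\tag{4}
$$

The $\xi_t$ are i.i.d., uniform on $[-1,1]^m$, and independent of the shocks. Note that $\mu_t\ge1$.

Second, she updates $\Theta_t=(A_t\;\,B_t)$ by recursive least squares. With $\zeta_t=(x_t',u_t')'$,

$$
S_{t+1}=S_t+\zeta_t\zeta_t',\qquad
\Theta_{t+1}=\Theta_t+(x_{t+1}-\Theta_t\zeta_t)\zeta_t'S_{t+1}^{-1}.
\tag{5}
$$

Third, she compares the fitted price $p_t=P_tx_t$ with the revised price $y_t=-\lambda_t/2+\eta_tx_t$, both written in cost units, and sets

$$
P_{t+1}=P_t+\alpha_t\left(\frac{y_ty_t'}{\nu_t+x_t'y_t}-\frac{p_tp_t'}{\nu_t+x_t'p_t}\right).
\tag{6}
$$

Here

$$
\alpha_t=\gamma_t\exp(-\eta_t^2\operatorname{tr}P_t),\qquad \nu_0=1,\qquad \nu_{t+1}=\sigma_t\mu_t^2+\sigma_t^{-1}.
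$$

Beliefs do not move when the two prices agree. The vanishing term $\eta_tx_t$ allows $P^*$ to be singular, and the exponential factor slows learning when beliefs are very large. As in EM, the agent computes one revised price per period, at the state she actually occupies.

**Theorem 1 (Global asymptotic optimality)** *Assume LQ.1–LQ.3 and LQ.X. Let the agent follow (2) and (4)–(6) from any initial state, any $(A_0,B_0)$, any $S_0\succ0$, and any symmetric negative definite $H_0$. Then every $H_t$ is symmetric negative definite, and the following hold almost surely.*

1. *$\|(A_t\;\,B_t)-(A\;\,B)\|=O(t^{-1/2+\delta})$ for every $\delta>0$.*
2. *$F_t\to F^*$ and $\Pi H_t\to\Pi H^*$. Moreover, $|u_t+F^*x_t|=o(\max_{s\le t}|x_s|)$.*
3. *$|x_t|=O(r^t)$ for every $r\ge1$ with $r>\varrho$. In particular, $\beta^t|x_t|^2\to0$.*
4. *If $\varrho<1$, then $H_t\to H^*$ and $u_t+F^*x_t\to0$.*

Under the hypotheses of EM all four parts apply, so the limits in their theorem are attained globally. Parts 1–3 also cover unit roots and explosive roots in the controlled state. In those cases the agent still learns the whole decision rule and the price of every direction that she can influence. Part 4 allows the optimal path to be collinear.

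### 3.4 Why the agent learns

The first lemma separates identification from stabilization. It holds whatever the agent plans to do.

**Lemma 1** *Assume LQ.X. Let $\hat u_t$ be any measurable function of the shocks through date $t$ and the trembles before date $t$, and let (4)–(5) hold. Fix $\delta>0$.*

1. *There is an integer $J$ such that, almost surely, for all large $t$ and all $e=(e_x,e_u)\in\mathbb R^{n+m}$,*
$$
\sum_{s=t}^{t+J}(e'\zeta_s)^2\ge t^{-\delta}\mu_t^2\,(|\Pi e_x|^2+|e_u|^2).
$$
2. *Almost surely, $\|\Theta_t-(A\;\,B)\|=O(t^{-1/2+\delta})$.*

We next measure errors against a reference matrix $K\succ0$. Write $|x|_K^2=x'Kx$ and $|p|_*^2=p'K^{-1}p$. For $P\succ0$, $\nu>0$ and $x'p\ge0$, define

$$
\psi_K(P)=\operatorname{tr}(K^{-1}P)-\log\det(K^{-1}P)-n,
$$

$$
\phi_{K,\nu}(x,p)=\frac{\nu+|p|_*^2}{\nu+x'p}-1+\log\frac{\nu+|x|_K^2}{\nu+x'p}.
$$

Both are non-negative. The *belief error* $\psi_K$ vanishes only at $P=K$, and the *pricing error* $\phi_{K,\nu}$ vanishes only at $p=Kx$. The secant update connects them.

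**Lemma 2** *Let $P\succ0$, $x\ne0$, $x'y\ge0$, $\nu>0$ and $0\le\alpha\le1$. Let $P_+$ be the result of (6) with these data and $p=Px$. Then $P_+\succ0$ and, for every $K\succ0$,*

$$
\psi_K(P_+)-\psi_K(P)\le\alpha\,[\phi_{K,\nu}(x,y)-\phi_{K,\nu}(x,Px)].
$$

The next lemma is the economic step. Today's revised price is more accurate than the forecast from which it was computed.

**Lemma 3** *Assume LQ.1–LQ.3. Let $\eta>0$ and let $K\succ0$ solve $K=T(K)+\eta I$. For $P\succ0$ and $x\neq0$, put $x_+=(A-BF(P))x$ and $y=(T(P)+\eta I)x$. If $\nu,\nu_+>0$ and $\beta\nu_+\le\nu+\eta|x|^2$, then*

$$
(1+\kappa)\,\phi_{K,\nu}(x,y)\le\phi_{K,\nu_+}(x_+,Px_+),
\qquad
\kappa=\frac{\eta}{\|K\|}\cdot\frac{\eta|x|^2}{\eta|x|^2+|x_+|_K^2}.
$$

Tomorrow's state differs from its forecast. Although the pricing error need not be convex in the state, it satisfies an approximate Jensen inequality.

**Lemma 4** *Let $0\prec P\preceq\Lambda K$ with $\Lambda\ge1$, and write $g(x)=\phi_{K,\nu}(x,Px)$.*

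1. *$g(x)\ge |(P-K)x|_*^2\big/\big(2\Lambda(\nu+|x|_K^2)\big)$.*
2. *If $Ev=0$ and $\Lambda|v|_K^2\le\tau^2\nu$ almost surely, with $0\le\tau\le1/2$, then $Eg(x+v)\ge(1-c_0\tau)g(x)$ for an absolute constant $c_0$.*

By Lemmas 3 and 4, the positive term in Lemma 2 at date $t$ is dominated in expectation by the negative term at date $t+1$, up to errors that the gain makes summable. Weighted pricing errors therefore have a finite sum. The proof of Theorem 1 converts this into convergence of the rule. Bounds on the growth of the state come last, as a consequence.

## 4 Application: a Crusoe economy

EM illustrate SP-learning with the problem

$$
\max\;-E_0\sum_{t\ge0}\beta^t\big((c_t-b^*)^2+\varphi s_t^2\big)
\quad\text{s.t.}\quad s_{t+1}=a_1s_t+a_2s_{t-1}-c_t+\varepsilon_{t+1}.
$$

Here $c_t$ is consumption, $s_t$ is the stock of young trees, $\varphi>0$, and $\varepsilon_t$ is bounded and i.i.d. with mean zero. As in their LQ formulation, no sign constraints are imposed. Their convergence result assumes LQ.RTL, and they observe that it can fail because the optimal stock may grow without bound.

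**Proposition 2** *For all $a_1,a_2,b^*$ and all $\varphi>0$, the consumption rule of a secant SP-learner converges almost surely to the optimal rule, from every initial condition allowed in Theorem 1.*

The only exogenous state is the constant, so LQ.X imposes nothing. The result includes the economy without shocks.

## 5 Conclusion

An agent who only solves two-period problems can learn the solution of an infinite-horizon LQ problem without starting near it. It is enough that she fit shadow prices by the secant rule (6) and experiment on the scale of her own experience. Stationarity is needed only for the states that she cannot affect.

We have not obtained a rate of convergence for the decision rule, and our tuning sequences were chosen for generality rather than speed. Non-stationary exogenous states and feedback through market prices remain outside the theorem.

## Appendix A: Proofs

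**Notation.** We write $a_t\lesssim b_t$ if $a_t$ is at most a constant multiple of $b_t$ for all large $t$. The symbol $\ell_t$ denotes a bound of the form $c(\log t)^k$, which may change from line to line. Constants, starting dates and $o(1)$ terms may depend on the sample path. We often use $\sigma_t^{-1}=t^{o(1)}$ and $\sigma_t^{1/2}\ell_t\to0$.

**Consequences of LQ.X.** The process $z_t$ is bounded, and $t^{-1}\sum_{s\le t}z_sz_s'$ converges almost surely to a matrix that is positive definite on $\mathcal C^\perp$. In addition, almost surely, for all large $t$,

$$
\sum_{t\le s\le t+\log^2t}z_sz_s'\succeq\Pi^\perp .
\tag{7}
$$

To see this, note that $z_t$ forgets its bounded initial condition geometrically. By the law of large numbers there is then a fixed $J_0$ such that, given any history, the next $J_0$ terms $z_sz_s'$ sum to at least $\Pi^\perp$ with probability at least $1/2$. Hence (7) fails with probability at most $2^{-\lfloor(\log^2t)/J_0\rfloor}$, which is summable.

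**Proof of Proposition 1.** In both examples $\varepsilon_t$ is a bounded i.i.d. scalar shock with mean zero and positive variance.

For part 1, take $\beta=1/2$, $x=(1,k)'$, period cost $3k^2+u^2$, and $k_{t+1}=-2k_t+u_t+\varepsilon_{t+1}$. Then $P^*_{22}=6$, the optimal rule is $u=3k/2$, and the optimal root is $-1/2$. All four assumptions hold. Choose $k_0=0$,

$$
P_0=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\gamma_1\mathcal R_0^{-1}=\begin{pmatrix}2/3&2\\2&7\end{pmatrix}.
$$

By (2), $\hat u_0=-1/4$ and the second entry of $-\lambda_0/2$ is $-1/2$. The second row of $P_1$ is therefore $(1,2)-\frac32(\frac23,2)=(0,-1)$. Given this row, (2) yields $\hat u=-2k$ at every state, and the second entry of $-\lambda/2$ is $-k$. This equals its fitted value, so the row never changes again. The resulting root is $-4$.

For part 2, take $x=(1,k,q)'$, period cost $q^2+u^2$, and

$$
k_{t+1}=u_t,\qquad q_{t+1}=q_t/2+k_t+\varepsilon_{t+1}.
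$$

Here $\hat A$ is stable, so LQ.1–LQ.3 hold. The problem is scalar in $k+q/2$, and the optimal rule is $u=-f(k+q/2)$ with $0<f<1/2$. The optimal roots are $0$ and $1/2-f$. The first two impulse responses of $(k,q)$ are $(0,1)$ and $(-f/2,1/2)$. They are independent, so LQ.RTL holds.

Let $k_0=0$, let $H_0$ and $\mathcal R_0$ be diagonal, and let $A_0$ equal $A$ except that the effect of $k$ on $q$ is set to zero. The following properties are preserved by (2)–(3):

- $k_t=0$, and the $k$-row and $k$-column of $A_t$ vanish;
- the $k$-row of $\mathcal R_t$ vanishes off the diagonal;
- the $k$-row of $H_t$ equals that of $H_0$.

Indeed, they imply that $u_t$, the $k$-entries of both regression residuals, and the $k$-entry of $\mathcal R_t^{-1}x_t$ are all zero. ∎

**Proof of Lemma 1.**

**Step 1: Filtering.** Write $\det(\lambda I-A)=\sum_{j=0}^na_j\lambda^j$ and $G_i=\sum_{j=i+1}^na_jA^{j-i-1}$, with $G_n=0$. The Cayley–Hamilton theorem gives

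$$
\sum_{j=0}^na_je'\zeta_{t+j}=\sum_{i=0}^ng_i'u_{t+i}+e_x'\sum_{i=0}^{n-1}G_iw_{t+i+1},
\qquad g_i=B'G_i'e_x+a_ie_u .
\tag{8}
$$

We have $g_n=e_u$, and for $i<n$ the matrix $G_i$ is a monic polynomial in $A$ of degree $n-1-i$. Hence $g=(g_0,\dots,g_n)$ vanishes exactly when $e_u=0$ and $\Pi e_x=0$. It follows that $|\Pi e_x|^2+|e_u|^2\lesssim|g|^2$.

**Step 2: Excitation.** Condition on the entire sequence of shocks. The trembles remain i.i.d. Put $k=m(n+1)$, and call $k+n$ consecutive blocks of $n+1$ dates a *trial*. Stacking (8) over the blocks gives

$$
\mathcal Ug+\mathcal We_x=b,\qquad |b|^2\lesssim\sum_{s\text{ in the trial}}(e'\zeta_s)^2 .
$$

The matrix $\mathcal W$ is fixed. The entries of $\mathcal U$ are the $q=k(k+n)$ distinct control coordinates of the trial. List them by date as $v_1,\dots,v_q$, and let $\mu_{(i)}$ be the scale at the date of $v_i$. Then $|v_i|\le2\mu_{(i)}$.

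Let the $r\le n$ columns of $\mathcal W_0$ be a basis for the range of $\mathcal W$. Keep $k+r$ rows of $(\mathcal U\;\,\mathcal W_0)$, including $r$ on which $\mathcal W_0$ is non-singular. The determinant $f$ of this square matrix is a non-zero polynomial that is affine in each $v_i$.

For $I\subset\{i+1,\dots,q\}$, let $f_{i,I}(v_1,\dots,v_i)$ be the coefficient of $\prod_{j\in I}v_j$ when $f$ is viewed as a polynomial in $v_{i+1},\dots,v_q$. Then

$$
f_{i,I}=f_{i-1,I}+v_if_{i-1,I\cup\{i\}} .
$$

Let $\sigma$ be the smallest $\sigma_s$ in the trial and let $0<\epsilon<1$. Given the past, $v_i$ is uniform on an interval of length at least $2\sigma\mu_{(i)}$. So, with conditional probability at least $1-\epsilon$,

$$
|f_{i,I}|\ge\epsilon\sigma\mu_{(i)}|f_{i-1,I\cup\{i\}}| .
$$

Call the trial successful if this holds for all pairs $(i,I)$. Given earlier trembles, it fails with probability at most $2^q\epsilon$. On success,

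$$
|f_{i-1,I}|+\mu_{(i)}|f_{i-1,I\cup\{i\}}|\le\frac4{\epsilon\sigma}|f_{i,I}| .
$$

Thus $\Phi_i=\sum_I|f_{i,I}|\prod_{j\in I}\mu_{(j)}$ satisfies $\Phi_{i-1}\le4\Phi_i/(\epsilon\sigma)$. Now $\Phi_0>0$, $\Phi_q=|f|$, and $\mu_{(i)}|\partial f/\partial v_i|\le2^q\Phi_0$. Therefore $f\ne0$ and

$$
\frac{|\partial f/\partial v_i|}{|f|}\le\frac1{\mu_{(i)}}\left(\frac8{\epsilon\sigma}\right)^q .
$$

The cofactors of the retained entries of $\mathcal U$ are among these derivatives. By Cramer's rule, a successful trial starting at or after $t$ gives $\mu_t|g|\lesssim(\epsilon\sigma)^{-q}|b|$, simultaneously for all $e$.

Take $\epsilon=t^{-\delta/(4q)}$ and run a fixed number, greater than $8q/\delta$, of consecutive trials from date $t$. All of them fail with probability $O(t^{-2})$. The Borel–Cantelli lemma and Step 1 prove part 1.

**Step 3: A martingale bound.** For the rest of this proof, $w_s$ denotes one coordinate of the shock. Put $r_t^2=\sum_{s\le t}\mu_s^2$. We claim that, almost surely,

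$$
\Big|\sum_{s\le t}\zeta_sw_{s+1}\Big|\lesssim r_t\log t,\qquad
\Big|\sum_{s\le t}z_sw_{s+1}\Big|\lesssim\sqrt t\log t .
\tag{9}
$$

The second bound follows from the Azuma–Hoeffding inequality. For the first, take $i\le t$ and $0\le j\le\lceil\log_2t\rceil$, and consider

$$
M_{i,j,t}=\sum_{s=i}^t\mathbf 1\{r_s\le2^jr_i\}\frac{\zeta_s}{2^jr_i}\,w_{s+1}.
$$

The coefficient of $w_{s+1}$ is known before that shock is drawn. Since $|\zeta_s|\le(1+\sqrt m)\mu_s$, the squared coefficients sum to at most $(1+\sqrt m)^2$. Hoeffding's exponential supermartingale gives $\Pr(|M_{i,j,t}|>\log t)\le c\,e^{-c'\log^2t}$ for deterministic $c,c'>0$. Hence, almost surely, all these sums are at most $\log t$ in norm for large $t$.

Choose the first $i$ with $r_i\ge r_t/t$, and then the least $j\ge0$ with $r_t\le2^jr_i$. Dates from $i$ onward contribute at most $2r_t\log t$ to the first sum in (9). Earlier dates contribute $O(\sqrt t\,r_t/t)$. This proves the claim.

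**Step 4: Least squares.** Let $e'$ be a row of $\Theta_t-(A\;\,B)$ and put $V=\sum_{s<t}(e'\zeta_s)^2$. Each row of $\Theta_t$ minimizes its sum of squared residuals plus a fixed quadratic penalty. Comparison with the true row gives

$$
V\le2\sum_{s<t}(e'\zeta_s)w_{s+1}+O(1).
\tag{10}
$$

Write $e'\zeta_s=e_c'\zeta_s+e_z'z_s$, where $e_c=(\Pi e_x,e_u)$ and $e_z=\Pi^\perp e_x$. Put $\bar t=t-J-1$. Summing part 1 over starting dates up to $\bar t$ gives $r_{\bar t}^2|e_c|^2\lesssim t^\delta V$. By LQ.X,

$$
t|e_z|^2\lesssim\sum_{s\le\bar t}(e_z'z_s)^2\lesssim V+r_{\bar t}^2|e_c|^2\lesssim t^\delta V .
$$

By (9), the terms of (10) with $s\le\bar t$ sum to $O(t^{\delta/2}\sqrt V\log t)$. The last $J$ terms sum to $O(\sqrt V)$, because shocks are bounded. Hence $V\lesssim t^\delta\log^2t$. As $r_{\bar t}^2\ge\bar t$, we obtain $|e|^2\lesssim t^{2\delta-1}\log^2t$. Since $\delta$ is arbitrary, part 2 follows. ∎

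**Proof of Lemma 2.** The matrix $P_+$ is affine in $\alpha$ and $\psi_K$ is convex, so it suffices to take $\alpha=1$. Dividing $x$, $y$ and $p$ by $\sqrt\nu$, we may take $\nu=1$. Put $b=x'y\ge0$ and $b_0=x'Px>0$. Then

$$
P-\frac{pp'}{1+b_0}=(P^{-1}+xx')^{-1}\succ0,
$$

so $P_+\succ0$. Put $s=b/(1+b)$ and $s_0=b_0/(1+b_0)$. The rank-one determinant formula and the inequality $y'P^{-1}y\ge b^2/b_0$ give

$$
\frac{\det P_+}{\det P}
=\frac1{1+b_0}\left(1+\frac{y'P^{-1}y+b^2}{1+b}\right)
\ge\frac{1+b}{1+b_0}\left(1-s+\frac{s^2}{s_0}\right).
$$

With $h=s-s_0\in[-1,1]$, the last factor is $1+h+h^2/s_0\ge1+h+h^2\ge e^h$. Therefore

$$
\psi_K(P_+)-\psi_K(P)\le
\left[\frac{|y|_*^2}{1+b}-s-\log(1+b)\right]-\left[\frac{|p|_*^2}{1+b_0}-s_0-\log(1+b_0)\right].
$$

The right side is $\phi_{K,1}(x,y)-\phi_{K,1}(x,p)$. ∎

**Proof of Lemma 3.** Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of the period cost with $R$ replaced by $R+\eta I$. Put $u=-F(P)x$, $p_+=Px_+$ and $c=\langle(x,u),(x,u)\rangle$. By LQ.1 the form is positive semi-definite and $c\ge\eta|x|^2$.

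**Step 1: Primal and dual losses.** We have $Qu+W'x+\beta B'p_+=0$ and $y=(R+\eta I)x+Wu+\beta A'p_+$. Hence, for all $(\tilde x,\tilde u)$,

$$
\tilde x'y=\langle(\tilde x,\tilde u),(x,u)\rangle+\beta(A\tilde x+B\tilde u)'p_+ .
\tag{11}
$$

In particular, $x'y=c+\beta x_+'p_+$. Define

$$
l_1=c+\beta|x_+|_K^2-|x|_K^2,\qquad l_2=c+\beta|p_+|_*^2-|y|_*^2 .
$$

The Bellman equation for $K$ gives $l_1\ge0$. Put $L=A-BF(K)$, and take $\tilde x=K^{-1}y$ and $\tilde u=-F(K)\tilde x$ in (11). Then

$$
2|y|_*^2\le\langle(\tilde x,\tilde u),(\tilde x,\tilde u)\rangle+\beta|L\tilde x|_K^2+c+\beta|p_+|_*^2
=|y|_*^2+c+\beta|p_+|_*^2,
$$

so $l_2\ge0$.

**Step 2: The total loss.** For arbitrary $\tilde x$, again put $\tilde u=-F(K)\tilde x$. Identity (11), written for belief $K$ at state $\tilde x$, gives

$$
x'K\tilde x=\langle(x,u),(\tilde x,\tilde u)\rangle+\beta x_+'KL\tilde x .
$$

Subtracting this from (11) yields $y-Kx=\beta L'(p_+-Kx_+)$. Also $\beta L'KL\preceq K-\eta I$, so $\beta\|K^{1/2}LK^{-1/2}\|^2\le1-\eta/\|K\|$. Thus

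$$
|y-Kx|_*^2\le\beta(1-\eta/\|K\|)\,|p_+-Kx_+|_*^2 .
$$

Using $x'y=c+\beta x_+'p_+$, we obtain

$$
l_1+l_2=\beta|p_+-Kx_+|_*^2-|y-Kx|_*^2
\ge\frac\eta{\|K\|}|y-Kx|_*^2
\ge\frac\eta{\|K\|}(\nu+x'y)\,\phi_{K,\nu}(x,y).
\tag{12}
$$

The last inequality uses $\log z\le z-1$ in the definition of $\phi$.

**Step 3: Normalization.** Put

$$
a=\beta(\nu_++|p_+|_*^2),\quad b=\beta(\nu_++x_+'p_+),\quad d=\beta(\nu_++|x_+|_K^2),\quad \bar c=c+\nu-\beta\nu_+\ge0 .
$$

Then $\nu+|y|_*^2=a+\bar c-l_2$, $\nu+x'y=b+\bar c$ and $\nu+|x|_K^2=d+\bar c-l_1$. Define

$$
G(s)=s(a/b-1)+\log\big(1+s(d/b-1)\big),\qquad 0\le s\le1 .
$$

Concavity of the logarithm gives

$$
\phi_{K,\nu}(x,y)\le G\Big(\frac b{b+\bar c}\Big)-\frac{l_2}{b+\bar c}-\frac{l_1}{d+\bar c}.
$$

The function $G$ is concave, and $G'(1)=a/b-b/d\ge0$ by the Cauchy–Schwarz inequality. So the first term is at most $G(1)=\phi_{K,\nu_+}(x_+,p_+)$. Both $b+\bar c$ and $d+\bar c$ are at most $\nu+x'y+|x_+|_K^2$. The result now follows from (12) and $\nu+x'y\ge\eta|x|^2$. ∎

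**Proof of Lemma 4.** A linear change of coordinates reduces to $K=I$. In $\mathbb R^{n+1}$ put $X=(x,\sqrt\nu)$ and $D(x)=((P-I)x,0)$. Let $\pi_x$ be the orthogonal projection onto the line through $X$, and set

$$
\rho=\frac{\nu+x'Px}{|X|^2}\in(0,\Lambda],\qquad
\chi(\rho)=\int_0^1\frac{s\,ds}{1-s+s\rho}.
$$

Then $(\rho-1)^2\chi(\rho)=\rho-1-\log\rho$ and $1/(2\Lambda)\le\chi(\rho)\le1/\rho$. Define a norm on $\mathbb R^{n+1}$ by

$$
N_x(D)^2=\frac{|(I-\pi_x)D|^2}{\rho|X|^2}+\chi(\rho)\frac{|\pi_xD|^2}{|X|^2}
\;\ge\;\frac{|D|^2}{2\Lambda|X|^2}.
\tag{13}
$$

Since $\pi_xD(x)=(\rho-1)X$, we have $g(x)=N_x(D(x))^2$. This proves part 1.

Now replace $x$ by $x+v$. Both $|X|$ and $(\nu+x'Px)^{1/2}$ change by factors in $[1-\tau,1+\tau]$. By the integral formula for $\chi$, the two weights in (13) change by factors $1+O(\tau)$, with absolute constants. Moreover, since $\nu\le\rho|X|^2$,

$$
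\|\pi_{x+v}-\pi_x\|\le|v|/|X|\le\tau\sqrt{\rho/\Lambda}.
$$

With the old weights held fixed, changing the projection therefore changes the norm of any $D$ by at most $\tau\sqrt{2/\Lambda}\,|D|/|X|\le2\tau N_x(D)$. Hence $N_{x+v}(D)^2\ge(1-c_0\tau)N_x(D)^2$ for all $D$.

If $c_0\tau\ge1$, part 2 is trivial. Otherwise apply this inequality to $D(x+v)$. Since $N_x^2$ is convex and $ED(x+v)=D(x)$, Jensen's inequality completes the proof. ∎

**Proof of Theorem 1.** If $P_t\succ0$, then (2) has a unique solution and $x_t'y_t=x_t'(T_t+\eta_tI)x_t>0$. Lemma 2 gives $P_{t+1}\succ0$, so the recursion is well defined. Part 1 is Lemma 1. All remaining statements hold almost surely.

**Step 1: Preliminary bounds.** The sequence $\Theta_t$ is bounded. The two matrices inside the parentheses in (6) have rank one, and their norms are at most $\|T_t\|+\eta_t$ and $\|P_t\|$. Hence $\|P_{t+1}-P_t\|\lesssim\alpha_t(1+\|P_t\|)$.

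Put $k_t=\eta_t^2\operatorname{tr}P_t$. Then $k_{t+1}-k_t\lesssim e^{-k_t}(1+k_t)$, so the increments of $e^{k_t/2}$ are bounded above. Thus $k_t=O(\log t)$, and

$$
\|P_t\|+\|F_t\|+\|T_t\|\le\ell_t,\qquad \|P_{t+1}-P_t\|\le\gamma_t\ell_t,\qquad \mu_{t+1}\le\ell_t\mu_t .
\tag{14}
$$

The last bound uses $|x_{t+1}|\lesssim\mu_t$. The same inequality shows that $|x_t|/\sqrt{\nu_t}$ is at most $t^{o(1)}$, as is $\mu_t/\sqrt{\nu_{t+1}}$.

We will use the following *Lipschitz bound*. On $\{x'p\ge0\}$, both $\phi_{K,\nu}(x,p)$ and $pp'/(\nu+x'p)$ are functions of $(x/\sqrt\nu,\,p/\sqrt\nu,\,K)$. Where these arguments and $K^{-1}$ have norms at most $t^{o(1)}$, both functions and their Lipschitz constants are at most $t^{o(1)}$. This is because, after scaling, $\nu+x'p$ and $\nu+|x|_K^2$ are at least one.

**Step 2: The reference matrices.** The problem with $R+\eta_tI$ in place of $R$ satisfies LQ.1–LQ.3. Let $K_t$ be its Riccati solution, so that $K_t=T(K_t)+\eta_tI$. Put $q_t=\eta_t/\eta_{t+1}$. Comparing least discounted costs gives

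$$
K_t\succeq\eta_tI,\qquad K_{t+1}\preceq K_t\preceq q_tK_{t+1},\qquad P^*\preceq K_t\preceq P^*+O(\eta_t)I .
$$

For the last bound, use the rule $F^*$ and the stability of $\beta^{1/2}(A-BF^*)$. In particular, $K_t\to P^*$ and $\|K_{t+1}-K_t\|=O(1/t)$.

Define $U_t(P)=\eta_t^2(\psi_{K_t}(P)+n)$. Corresponding ordered eigenvalues $\lambda$ of $K_t^{-1}P$ and $\tilde\lambda$ of $K_{t+1}^{-1}P$ satisfy $\lambda\le\tilde\lambda\le q_t\lambda$. Since $\lambda\le2(\lambda-\log\lambda)$,

$$
\tilde\lambda-\log\tilde\lambda\le(2q_t-1)(\lambda-\log\lambda)\le q_t^2(\lambda-\log\lambda).
$$

Hence $U_{t+1}(P)\le U_t(P)$ for every $P\succ0$. Now put

$$
\omega_t=\eta_t^2\alpha_t,\qquad f_t=\phi_{K_t,\nu_t}(x_t,p_t),\qquad h_t=\phi_{K_t,\nu_t}(x_t,y_t)-f_t .
$$

By Lemma 2,

$$
U_{t+1}(P_{t+1})\le U_t(P_t)+\omega_th_t .
\tag{15}
$$

**Step 3: Telescoping.** Let $E_t$ condition on the history before $\xi_t$ and $w_{t+1}$ are drawn. The function $g_t(x)=\phi_{K_t,\nu_{t+1}}(x,P_tx)$ is known at that point. Put

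$$
x^\circ=(A-BF(P_t))x_t,\qquad y^\circ=(T(P_t)+\eta_tI)x_t,\qquad \bar x=Ax_t+B\hat u_t .
$$

By part 1 and (14), $|x^\circ-\bar x|+|y^\circ-y_t|\le t^{-1/2+o(1)}|x_t|$.

For large $t$ we have $\beta/\sigma_t\le1/\sigma_{t-1}$ and

$$
\sigma_t\mu_t^2\le\sigma_{t-1}\mu_{t-1}^2+\sigma_t\ell_t|x_t|^2\le\sigma_{t-1}\mu_{t-1}^2+\eta_t|x_t|^2 .
$$

Thus $\beta\nu_{t+1}\le\nu_t+\eta_t|x_t|^2$, and Lemma 3 gives

$$
(1+1/\ell_t)\,\phi_{K_t,\nu_t}(x_t,y^\circ)\le g_t(x^\circ).
$$

The innovation $v=x_{t+1}-\bar x$ has conditional mean zero, and $|v|^2\lesssim\sigma_t^2\mu_t^2+1=\sigma_t\nu_{t+1}$ throughout its support. Lemma 4 applies with $\Lambda\le\ell_t$ and gives

$$
E_tg_t(x_{t+1})\ge(1-\ell_t\sqrt{\sigma_t})\,g_t(\bar x).
$$

Since $\sqrt{\sigma_t}$ vanishes faster than any power of $1/\log t$, these inequalities and the Lipschitz bound yield, for large $t$,

$$
\phi_{K_t,\nu_t}(x_t,y_t)\le(1-\sigma_t)E_tg_t(x_{t+1})+t^{-1/2+o(1)} .
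$$

The Lipschitz bound also gives $|g_t(x_{t+1})-f_{t+1}|\le t^{-\vartheta+o(1)}$. Therefore

$$
h_t+\sigma_tf_{t+1}\le f_{t+1}-f_t+\iota_{t+1}+t^{-1/2+o(1)},
$$

where $\iota_{t+1}=(1-\sigma_t)\big(E_tg_t(x_{t+1})-g_t(x_{t+1})\big)$ satisfies $E_t\iota_{t+1}=0$ and $E_t\iota_{t+1}^2\le t^{o(1)}$.

Multiply by $\omega_t\le\gamma_t$ and sum. We have $f_t\le t^{o(1)}$ and, by (14), $|\omega_{t+1}-\omega_t|\le t^{-2\vartheta+o(1)}$. Summation by parts bounds $\sum_{s=t}^N\omega_s(f_{s+1}-f_s)$ by $t^{1-2\vartheta+o(1)}$, uniformly in $N$.

For $0<b<\vartheta-1/2$, the series $\sum_ss^b\omega_s\iota_{s+1}$ has summable conditional variances, so it converges. Summation by parts then shows that $\sum_{s=t}^N\omega_s\iota_{s+1}=O(t^{-b})$, uniformly in $N$. We conclude that

$$
\sup_{N\ge t}\;\sum_{s=t}^N\omega_s(h_s+\sigma_sf_{s+1})\le t^{1/2-\vartheta+o(1)} .
\tag{16}
$$

**Step 4: Cumulative errors.** By (15) and (16), $U_t(P_t)$ is bounded and $\sum_t\omega_t\sigma_tf_{t+1}<\infty$. Since $k_t\le2\|K_0\|U_t(P_t)$, it follows that $\gamma_t\lesssim\alpha_t$.

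Put $\Delta_t=P_t-K_t$ and $d_t=|\Delta_tx_t|^2/\mu_t^2$. By part 1 of Lemma 4, $d_t\le t^{o(1)}f_t$. Hence

$$
\sum_{t\le N}d_t\le N^{\vartheta+o(1)} .
\tag{17}
$$

For $t\le s\le t+\log^2t$, (14) gives

$$
|\Delta_tx_s|^2\le2\mu_s^2\,(d_s+t^{-2\vartheta+o(1)}).
\tag{18}
$$

Apply part 1 of Lemma 1 with $e_u=0$ and $e_x'$ equal to each row of $\Delta_t$. As $J$ is fixed, $\mu_{t+J}\le\ell_t\mu_t$. So

$$
\|\Delta_t\Pi\|^2\le t^\delta\ell_t\sum_{s=t}^{t+J}(d_s+t^{-2\vartheta+o(1)}).
$$

Since $\delta$ is arbitrary, (17) implies

$$
\sum_{t\le N}\|\Delta_t\Pi\|^2\le N^{\vartheta+o(1)} .
\tag{19}
$$

**Step 5: A date at which beliefs are nearly right.** Put $a=(1-\vartheta)/8$. For each large $N$ we construct a date $t_0\in[N/4,N]$ and a symmetric matrix $Z$ such that

$$
Z\Pi=0,\qquad \|\Delta_{t_0}+Z\|^2\le N^{-a/2+o(1)} .
\tag{20}
$$

*Case 1: $\mu_{\lfloor N/2\rfloor}\le N^a$.* Let $N/4\le t\le N/3$, and let the following sums run over $t\le s\le t+\log^2t$. Lemma 1 gives $\|\Delta_t\Pi\|^2\le N^{o(1)}\sum|\Delta_tx_s|^2$. By (7),

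$$
\|\Delta_t\Pi^\perp\|^2\le\sum|\Delta_tz_s|^2\le2\sum\big(|\Delta_tx_s|^2+N^{2a}\|\Delta_t\Pi\|^2\big).
$$

With (18), this yields $\|\Delta_t\|^2\le N^{4a+o(1)}\big(\sum d_s+N^{-2\vartheta}\big)$. Averaging over $t$ and using (17), we find $t_0$ with $\|\Delta_{t_0}\|^2\le N^{4a+\vartheta-1+o(1)}=N^{-4a+o(1)}$. Take $Z=0$.

*Case 2: $\mu_{\lfloor N/2\rfloor}>N^a$.* By (19), some $t_0\in[N-N^{\vartheta+a/2},N]$ has $\|\Delta_{t_0}\Pi\|^2\le N^{-a/2+o(1)}$. Take $Z=-\Pi^\perp\Delta_{t_0}\Pi^\perp$. By symmetry, $\|\Delta_{t_0}+Z\|\le2\|\Delta_{t_0}\Pi\|$, so (20) holds. Since $z_s$ is bounded and $\mu_s$ is non-decreasing, we also have

$$
|Zx_s|/\sqrt{\nu_s}=|Zz_s|/\sqrt{\nu_s}\le N^{-a+o(1)}\qquad(t_0\le s\le N).
\tag{21}
$$

**Step 6: Beliefs remain nearly right.** Put $\tilde P_s=P_s+Z$. We claim that $\tilde P_s\succ0$ and $\psi_{K_s}(\tilde P_s)=o(1)$, uniformly over $t_0\le s\le N$. The argument is pathwise, so it does not matter that $t_0$ and $Z$ depend on later data.

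The claim holds at $t_0$, by (20) and $K_{t_0}\succeq\eta_{t_0}I$. Suppose that $\tilde P_j\succ0$ and $\psi_{K_j}(\tilde P_j)\le1$ for $t_0\le j\le s<N$. At these dates the least eigenvalue of $\tilde P_j$ is at least a constant multiple of $\eta_N$.

Let $\check P_{j+1}$ be the result of applying (6) to $\tilde P_j$, using the actual $x_j,y_j,\nu_j,\alpha_j$ and the fitted price $\tilde P_jx_j$. Both $\check P_{j+1}$ and $\tilde P_{j+1}$ lie within $\gamma_j\ell_N$ of $\tilde P_j$. For large $N$, this ball of symmetric matrices is positive definite, and $\psi_{K_j}$ is $\ell_N$-Lipschitz on it.

In Case 1, $\check P_{j+1}=\tilde P_{j+1}$ and $\tilde P_jx_j=p_j$. In Case 2, (21) and the Lipschitz bound give

$$
\|\check P_{j+1}-\tilde P_{j+1}\|\le\gamma_jN^{-a+o(1)},\qquad
|\phi_{K_j,\nu_j}(x_j,\tilde P_jx_j)-f_j|\le N^{-a+o(1)} .
$$

Lemma 2 and Step 2 therefore imply

$$
U_{j+1}(\tilde P_{j+1})\le U_j(\tilde P_j)+\omega_jh_j+\epsilon_j ,
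$$

where $\epsilon_j=0$ in Case 1 and $\epsilon_j=\gamma_jN^{-a+o(1)}$ in Case 2. In either case $\sum_{j=t_0}^{N-1}\epsilon_j\le N^{-a/2+o(1)}$. Summing and using (16),

$$
\psi_{K_{s+1}}(\tilde P_{s+1})+n\le\frac{\eta_{t_0}^2}{\eta_N^2}\big(\psi_{K_{t_0}}(\tilde P_{t_0})+n\big)+N^{1/2-\vartheta+o(1)}+N^{-a/2+o(1)} .
$$

Since $t_0\ge N/4$, the right side is $n+o(1)$, uniformly in $s$. This closes the induction and proves the claim.

It follows that $\|\Delta_N+Z\|\to0$. As $\Pi Z=0$ and $K_N\to P^*$, we obtain $\Pi P_N\to\Pi P^*$. If Case 1 holds for all large $N$, then $P_N\to P^*$.

**Step 7: Decisions and states.** Direct calculation gives

$$
F(P)-F^*=\beta(Q+\beta B'PB)^{-1}B'(P-P^*)(A-BF^*).
$$

Here $B'=B'\Pi$, and the inverse has norm at most $\|Q^{-1}\|$. Also $\|F_t-F(P_t)\|\le t^{-1/2+o(1)}$. Hence $F_t\to F^*$. It follows that $u_t+F^*x_t=o(\mu_t)$ and $\mu_t\lesssim\max_{s\le t}|x_s|$, which proves part 2.

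Put $\tilde x_t=x_t-e_1$. Within the subspace $\{x_1=0\}$,

$$
\tilde x_{t+1}=(A-BF^*)\tilde x_t+O(1)+o(\mu_t).
$$

Fix $r\ge1$ with $r>\varrho$, and put $M_t=\max_{s\le t}r^{-s}\mu_s$. Iterating the last display gives $r^{-t}|x_t|\le O(1)+o(M_t)$.

Suppose that $M_t$ is unbounded. At each date when it increases, $\mu_t$ also increases, so $M_t=r^{-t}|(x_t,\hat u_t)|\lesssim r^{-t}|x_t|$. Along those dates $M_t\le O(1)+o(M_t)$, a contradiction. Thus $\mu_t=O(r^t)$. Choosing $r<\beta^{-1/2}$ completes part 3.

If $\varrho<1$, take $r=1$. Then $\mu_t$ is bounded, so $u_t+F^*x_t\to0$ and Case 1 holds for all large $N$. Step 6 gives $H_t\to H^*$, which proves part 4. ∎

**Proof of Proposition 2.** Take $x_t=(1,s_t,s_{t-1})'$ and $u_t=c_t$. Then $Q=1$ and $\hat R=\operatorname{diag}(0,\varphi,0)$, so LQ.1 holds. A feedback that cancels the second row of $\hat A$ leaves the eigenvalues $\beta^{1/2},0,0$, which gives LQ.2.

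An eigenvector of $\hat A$ in the kernel of $\hat R$ has second coordinate zero. By the third row of $\hat A$, either its eigenvalue is zero or it is a multiple of $e_1$. In the latter case its eigenvalue is $\beta^{1/2}$. Thus LQ.3 holds.

Finally, $B=(0,-1,0)'$ and $AB=(0,-a_1,-1)'$ span $\{x_1=0\}$. Hence $z_t=e_1$, LQ.X holds, and Theorem 1 applies. ∎
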